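\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\lv}{\mathbf{l}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Path differentiability of entropy flows\\ for systems of conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strictly hyperbolic systems of conservation laws on the line, with parametrized initial data of small total variation. The characteristic families are genuinely nonlinear, except possibly for a family of stationary contact discontinuities, so that the full Euler equations are covered. Our main result is that the primitive of the entropy solution is path differentiable, jointly in time, space and the parameter. It holds for all times and requires nothing of the wave pattern, which may contain infinitely many shocks and degenerate interactions. We deduce that nonlinear integral costs are path differentiable, even when they are evaluated across shocks and contacts. Their Clarke subgradients obey the chain rule along every curve of parameters, and small step subgradient methods are attracted by critical points.
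\end{abstract}

\section{Introduction}

\subsection{General context}
We consider the system of $n$ conservation laws
\begin{equation}\label{eq:main}
\partial_t u+\partial_x f(u)=0,\qquad u(0,x)=\bar u_\theta(x),
\end{equation}
where $x\in\RR$, the flux $f$ is smooth and strictly hyperbolic, and $\theta$ ranges over an open set $\Theta\subset\RR^q$. For data of small total variation, the entropy solution $u_\theta$ exists for all times and is a Lipschitz function of the data in $L^1$ \cite{Bre}. It is not differentiable in this space, because shocks move with $\theta$. We therefore describe the flow by its primitive
\[
U(t,x,\theta)=\int_{-\infty}^x u_\theta(t,y)\,dy .
\]

This function is locally Lipschitz, hence differentiable almost everywhere. That alone gives no calculus: the Clarke subgradient of a generic $1$-Lipschitz function is the whole unit ball at every point \cite{BMW}. The property needed in optimization is \emph{path differentiability} \cite{Val,BM,BP}, which requires the chain rule to hold along every curve for every element of the Clarke Jacobian. Marx and Pauwels \cite{MP} proved it for flows of path differentiable ordinary differential equations. They name partial differential equations as one of their original motivations, and propose hyperbolic equations as the first case to study.

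\subsection{Path differentiability of the flow}
Our first question is the following.
\begin{center}
Is the entropy flow of a hyperbolic system path differentiable?
\end{center}
Theorem \ref{th:flow} gives a positive answer, under Assumptions \ref{ass:f} and \ref{ass:data} below. These cover isentropic gas dynamics, shallow water and the full Euler equations (Remark \ref{rem:euler}).

The difficulty is that a curve of parameters may lie entirely in the set where the wave pattern is degenerate. For instance, three shocks may meet at one point for every parameter on the curve. The Clarke Jacobian involves all nearby parameters, for which the interaction unfolds in different ways and may leave thin layers of contact waves that are absent from $u_\theta$. We have to show that all these patterns have the same derivative in the direction of the curve.

The proof has three steps. First, along a characteristic, one component of the difference of two primitives is nearly monotone. This replaces the Lax--Hopf formula of the scalar theory. Second, let $E$ measure the disagreement between difference quotients at nearby parameters. We show that a disagreement larger than $C\delta E$, where $\delta$ bounds the total variation, forces a concave corner of $U$. Third, such corners can be avoided for almost every parameter on the curve. Hence $E\le C\delta E$, and $E=0$.

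\subsection{Optimizing integral costs under conservation law constraints}
The motivation comes from problems of the form
\begin{equation}\label{eq:cost}
\min_{\theta\in\Theta}\ L(\theta):=\int_0^T\!\!\int_\RR \ell(t,x,u_\theta(t,x))\,dx\,dt+\int_\RR \ell_T(x,u_\theta(T,x))\,dx,
\end{equation}
where $\ell$ and $\ell_T$ are $C^2$ and vanish for large $|x|$. They arise in data assimilation and in the control of compressible flows, and lead to our second question.
\begin{center}
Can subgradients of $L$ be used for optimization after shocks have interacted?
\end{center}
Theorem \ref{th:cost} shows that $L$ is path differentiable, and expresses its derivative along a curve through a measure solution of the linearized system. Corollary \ref{cor:step} draws the consequence for small step methods.

\subsection{Related work}
For scalar laws with convex flux, a sensitivity calculus was developed by Bressan and Guerra \cite{BG}, Bouchut and James \cite{BJ} and Ulbrich \cite{Ulb}. See \cite{BN} for generic shock patterns in controlled scalar laws, and \cite{DHKM} for a single discontinuity in several space dimensions. For systems, the variational calculus of Bressan and Marson \cite{BMa} applies to piecewise Lipschitz solutions with finitely many shocks. Bianchini \cite{Bia} studies shift tangent vectors for vector valued BV functions, and Breitkopf and Ulbrich \cite{BU} obtain a sensitivity calculus for the generalized Riemann problem. None of these works gives a chain rule for the Clarke derivative at general BV solutions of a system.

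Several of our tools have classical origins. Generalized characteristics are due to Dafermos \cite{Daf}. The local description of solutions by rescaling goes back to DiPerna \cite{DiP}, and Proposition \ref{prop:structure} is in the spirit of the structural stability results of Bressan and LeFloch \cite{BL}. Lemma \ref{lem:compare} is modelled on Danskin's theorem \cite{Dan}. Covering corners by Lipschitz graphs is a standard technique, see for example Zaj\'\i\v cek \cite{Zaj}, and Lemma \ref{lem:rigid} uses the cone splitting argument of geometric measure theory.

\subsection{Organization}
Section \ref{sec:def} states the assumptions and recalls known facts. Section \ref{sec:prelim} studies characteristics and the structure of nearby solutions. Section \ref{sec:flow} proves path differentiability of the flow, and Section \ref{sec:cost} treats problem \eqref{eq:cost}. Section \ref{sec:concl} lists open questions. The arguments on front tracking and on Lipschitz functions are in Appendix \ref{sec:app}.

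\section{Notation and definitions}\label{sec:def}

\paragraph{Notation.} The total variation is denoted by $\TV$. For functions defined almost everywhere it is the essential variation. The letter $C$ denotes constants which depend only on $f$. Points of the plane are written $P=(t,x)$ and directions $a=(a_0,a_1)$. A direction is \emph{horizontal} if $a_0=0$, and a line $x=\text{constant}$ is \emph{vertical}.

\paragraph{Path differentiability.} The Clarke Jacobian $J^c_G(X)$ of a locally Lipschitz map $G$ is the convex hull of the limits of Jacobians at points of differentiability tending to $X$. For real valued $G$ we write $\partial^cG$.

\begin{definition}[Path differentiable function]
The map $G$ is path differentiable if, for every absolutely continuous curve $X$ in its domain and almost every $r$,
\[
\frac{d}{dr}G(X(r))=J\dot X(r)\qquad\text{for all }J\in J^c_G(X(r)).
\]
In the language of \cite{BP}, $J_G^c$ is then a conservative Jacobian.
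\end{definition}

It suffices to consider Lipschitz curves, by using $r+\int_0^r|\dot X|$ as a new parameter. We say that $G$ is \emph{strictly differentiable at $X$ along $b$} if $(G(X'+hb)-G(X'))/h$ has a limit as $(X',h)\to(X,0)$. This limit then equals $Jb$ for every $J\in J^c_G(X)$. Thus $G$ is path differentiable as soon as it is strictly differentiable at $X(r)$ along $\dot X(r)$, for every Lipschitz curve and almost every $r$.

\paragraph{Conservation laws.} All states lie in a small ball centered at $0\in\RR^n$, and $f(0)=0$.

\begin{assumption}\label{ass:f}
The flux is smooth and $Df$ has real eigenvalues $\lambda_1<\dots<\lambda_n$, with left and right eigenvectors $\lv_i,\rv_i$. Every family is genuinely nonlinear, normalized by $\lv_i\cdot\rv_i=\nabla\lambda_i\cdot\rv_i=1$, except possibly one family $\star$ for which $\lambda_\star\equiv0$.
\end{assumption}

In the proofs we suppose that the \emph{contact family} $\star$ is present. Otherwise, we pass to a moving frame in which all speeds are positive and append the equation $\partial_tu_{n+1}=0$. We take the ball so small that the ranges of the $\lambda_i$ are at positive distance from each other, and fix $\Lambda>\max_i\sup|\lambda_i|$. Since $Df$ has constant rank $n-1$, there is a smooth real function $\Phi$ with $\Phi\circ f=0$ and $\nabla\Phi\neq0$. We normalize $\lv_\star=\nabla\Phi\circ f$.

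\begin{assumption}\label{ass:data}
The map $\theta\mapsto\bar u_\theta\in L^1$ is locally Lipschitz and $\TV(\bar u_\theta)\le\delta$. There are increasing homeomorphisms $\chi_\theta$ of $\RR$ such that $\theta\mapsto\bar u_\theta\circ\chi_\theta$ is continuous for the variation norm, and
\[
\theta\mapsto\big(\chi_\theta-\mathrm{id},\ U(0,\chi_\theta(\cdot),\theta)\big)
\]
is $C^1$ with values in the space of bounded continuous functions.
\end{assumption}

Both assumptions are in force throughout, with $\delta>0$ small and depending only on $f$. Any $C^1$ map into $L^1\cap BV$ with variation at most $\delta$ is allowed, with $\chi_\theta=\mathrm{id}$. The maps $\chi_\theta$ also permit moving jumps, for instance step functions parametrized by their values and their distinct jump positions.

For any solution $u$, we denote by $U$ a function with $(\partial_tU,\partial_xU)=(-f(u),u)$. Its derivative in the direction $a$ is $g_a(u)$, where $g_a(v)=a_1v-a_0f(v)$. For a Lipschitz curve $\gamma$ and almost every $t$,
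\begin{equation}\label{eq:trace}
\frac{d}{dt}U(t,\gamma(t))=\dot\gamma(t)\,u(t,\gamma(t)\pm)-f(u(t,\gamma(t)\pm)).
\end{equation}
Indeed, the integrated identity holds for almost every translate $\gamma+y$, and we let $y\to0\pm$.

\paragraph{Known facts.} The following properties belong to the theory of small BV solutions \cite[Chapters 7--10]{Bre}; see also \cite{BC}.
\begin{enumerate}
\item[(F1)] Solutions are limits of front tracking approximations and form a semigroup. They satisfy $\TV(u(t))\le C\,\TV(u(0))$ and $\|u(t)-u'(t)\|_{L^1}\le C\|u(0)-u'(0)\|_{L^1}$. On the triangle with base $\{t_0\}\times I$ and sides of speeds $\pm\Lambda$, $u$ coincides with the solution issued from $u(t_0)|_I$ extended by constants. We call this \emph{localizing}.

\item[(F2)] The measure $\mu_i(t)$ of $i$-waves has for continuous part the $\rv_i(u)$ component of $\partial_xu(t)$. Its atoms are the strengths of the $i$-waves in the Riemann problems at the jumps, shocks being negative. For almost every $t$, each jump is a single admissible shock or contact. The BV chain rule then gives, for $s\in\RR$,
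\begin{equation}\label{eq:moment}
(\partial_t+s\partial_x)^2U=\sum_i(s-\tilde\lambda_i)^2\,\tilde\rv_i\,\mu_i(t)\,dt .
\end{equation}
Here $\tilde\rv_i$ is close to $\rv_i(0)$, and $\tilde\lambda_i$ is the Rankine--Hugoniot speed at $i$-jumps and $\lambda_i(u)$ elsewhere.

\item[(F3)] The interaction potential
\[
\cQ(t)=\sum_{i<j}(|\mu_j|\otimes|\mu_i|)\{x<y\}+\sum_{i\ne\star}(\mu_i^-\otimes|\mu_i|)\{x\neq y\}
\]
is nonincreasing. For $t_0<t$ and any open interval $I$,
\begin{align}
\mu_i^+(t)(I)&\le C\frac{|I|}{t-t_0}+C\big(\cQ(t_0)-\cQ(t)\big)\qquad(i\neq\star),\label{eq:decay}\\
|\mu_\star(t)|(I)&\le|\mu_\star(t_0)|(I)+C\big(\cQ(t_0)-\cQ(t)\big).\label{eq:contact}
\end{align}

\item[(F4)] Suppose that the waves of $u(t_0)$ other than one shock have total strength at most $\eta$. Then the same holds at later times with $C\eta$, and every value of $u$ is within $C\eta$ of one of the two states of that shock.
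\end{enumerate}
Estimate \eqref{eq:decay} is \cite[Theorem 10.3]{Bre}. Appendix \ref{sec:app} recalls how \eqref{eq:contact} and (F4) follow from the interaction estimates.

\subsection{Failure of classical differentiability}
The cost $L$ can be nonsmooth even for Burgers' equation. Let $\bar u_\theta$ equal $2\sigma$ on $(-R,0)$, $\sigma$ on $(0,\theta)$ and $0$ elsewhere, with $R$ large. The two shocks merge at time $\theta/\sigma$, and the rate of decay of $\int u^2$ then jumps from $\sigma^3/3$ to $4\sigma^3/3$. Hence $\int u_\theta(T)^2$ differs from an affine function of $\theta$ by $-\sigma^3(T-\theta/\sigma)^+$.

\section{Preliminary results}\label{sec:prelim}

\subsection{An inequality along characteristics}

\begin{lemma}\label{lem:alg}
There is $C_0>0$ such that, for $i\neq\star$ and all states $v,w$, the vector $G=\lambda_i(v)(w-v)-f(w)+f(v)$ satisfies
\[
\lv_i(v)\cdot G\le C_0|G|^2-|w-v|^2/C_0 .
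\]
\end{lemma}
\begin{proof}
Write $w-v=y\,\rv_i(v)+\hat y$, with $\hat y$ in the span of the other eigenvectors. Taylor's formula and strict hyperbolicity give $|\hat y|\le C|G|+C|w-v|^2$. Since $\lv_i\cdot D^2f[\rv_i,\rv_i]=\nabla\lambda_i\cdot\rv_i=1$,
\begin{align*}
\lv_i(v)\cdot G&\le-\tfrac12y^2+C|w-v||\hat y|+C|w-v|^3\\
&\le-|w-v|^2/C+C|w-v||G|+C|w-v|^3 .
\end{align*}
We conclude by Young's inequality, the ball of states being small.
\end{proof}

\begin{definition}[Characteristics]
For $i\ne\star$, an $i$-characteristic of $u$ is a Lipschitz curve $\gamma$ for which there is a BV function $v$, its \emph{state}, with $u(t,\gamma(t)\pm)=v(t)$ and $\dot\gamma=\lambda_i(v)$ almost everywhere. The $\star$-characteristics are the vertical lines.
\end{definition}

Characteristics of one family can be concatenated. By \eqref{eq:trace} and Lemma \ref{lem:alg} with $G=0$, the two conditions on $v$ are equivalent to
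\begin{equation}\label{eq:char}
\dot\gamma=\lambda_i(v),\qquad\frac{d}{dt}U(t,\gamma(t))=\lambda_i(v)v-f(v).
\end{equation}
The next lemma is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:ft}
Suppose that $\TV(u(t_0))\le V$ and $|u(t_0)-v_0|\le V$, with $V+|v_0|$ small.
\begin{enumerate}
\item[(a)] If $\gamma$ is defined on $[t_0,t_1]$, $|\dot\gamma|\le\Lambda$ and $\dot\gamma$ is BV, then
\[
\TV\Big(\frac d{dt}U(t,\gamma(t))-\dot\gamma v_0\Big)\le CV\big(1+\TV(\dot\gamma)\big).
\]
The left side is also finite if $\gamma$ is affine with any slope other than $\Lambda+1$.
\item[(b)] For each $i$, every point with $t>t_0$ is the endpoint of an $i$-characteristic defined on $[t_0,t]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:key}
Let $u,u'$ satisfy the hypothesis of Lemma \ref{lem:ft} with the same $V,v_0$. Let $\gamma$ be an $i$-characteristic of $u$ on $[t_0,t_1]$, and set $W(t)=(U'-U)(t,\gamma(t))$. Define along $\gamma$ the covector
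\[
p=\lv_i(v)-C_0\dot W\quad(i\neq\star),\qquad p=\int_0^1\nabla\Phi\big(\sigma f(u')+(1-\sigma)f(u)\big)\,d\sigma\quad(i=\star).
\]
Then $\TV(v)\le CV$ if $i\ne\star$, and $|p-\lv_i(v_0)|+\TV(p)\le CV$ in all cases. For every $c\in\RR^n$,
\begin{equation}\label{eq:key}
\big[\,p\cdot(W-c)\,\big]_{t_0+}^{t_1-}\le\sup|W-c|\ \TV(p).
\end{equation}
\end{lemma}
\begin{proof}
We have $p\cdot\dot W\le0$ almost everywhere. For $i\ne\star$ this follows from \eqref{eq:trace} and Lemma \ref{lem:alg}. For $i=\star$ we have $p\cdot\dot W=\Phi(f(u))-\Phi(f(u'))=0$. By Lemma \ref{lem:ft}(a), $p$ is BV. Hence, as measures,
\begin{equation}\label{eq:keymeas}
d\big(p\cdot(W-c)\big)\le(W-c)\cdot dp,
\end{equation}
which gives \eqref{eq:key}. The bounds on $p$ follow from Lemma \ref{lem:ft}(a) once we know, for $i\ne\star$, that $N:=\TV(v)\le CV$.

To prove this, take $u'(t,x)=u(t,x+h)$ with $h>0$, and $c=hv_0$. Then $|W/h-v_0|\le CV$ and $\TV(p)\le C(1+N)$. By \eqref{eq:keymeas}, the function $p\cdot(W/h-v_0)$ has positive variation at most $CV(1+N)$. It is bounded by $CV$, so its total variation obeys a bound of the same form. As $h\to0$ it tends to $\lv_i(v)\cdot(v-v_0)$ almost everywhere. Together with Lemma \ref{lem:ft}(a), this shows that
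\[
\big(\lambda_i(v)(v-v_0)-f(v),\ \lv_i(v)\cdot(v-v_0)\big)
\]
has variation at most $CV(1+N)$. As a function of $v$, this pair has the injective differential $(\lambda_i(v_0)-Df(v_0),\lv_i(v_0))$ at $v_0$. Thus $N\le CV(1+N)$. Since $N$ is finite and $V$ is small, $N\le CV$.
\end{proof}

\begin{remark}\label{rem:compact}
Let $\theta_k\to\theta$, and consider $i$-characteristics of $u_{\theta_k}$ ending at points $P_k\to P$. By the bound on $\TV(v)$, Helly's theorem and \eqref{eq:char}, a subsequence converges uniformly to an $i$-characteristic of $u_\theta$ ending at $P$.
\end{remark}

\begin{lemma}\label{lem:sup}
Let $u,u'$ have integrable data of variation at most $\delta$. On a triangle as in (F1), $|U'-U-c|$ is at most $C$ times its maximum on the base.
\end{lemma}
\begin{proof}
Let $M$ and $M_0$ be the maxima on the triangle and on its base. Backward characteristics of $u$ stay in the triangle, so \eqref{eq:key} gives $\lv_i(0)\cdot(U'-U-c)\le CM_0+C\delta M$ there. Characteristics of $u'$ give the same bound for the opposite quantity. This holds for all $i$, hence $M\le CM_0+C\delta M$.
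\end{proof}

\subsection{Local structure of nearby solutions}

Let $P=(t,x)$ with $t>0$. By Lemma \ref{lem:ft}(a) for affine curves, the limit
\[
U^P(a)=\lim_{\rho\downarrow0}\big(U(P+\rho a)-U(P)\big)/\rho
\]
exists for a dense set of $a$. Since $U$ is Lipschitz, it exists locally uniformly. The function $U^P$ is positively homogeneous, and $\partial_tU^P+f(\partial_xU^P)=0$ by BV compactness.

We call $P$ an \emph{interaction point} if there is no $b\ne0$ such that $U^P(a+\tau b)=U^P(a)+\tau U^P(b)$ for all $a$ and $\tau$. At any other point, $\partial_xU^P$ is constant or is a single jump from $u(t,x-)$ to $u(t,x+)$ with Rankine--Hugoniot speed $s$. We call $P$ a \emph{shock point} if there is such a jump and $s\ne0$.

Thin layers of contact waves do not decay, so continuity of $u_\theta$ at a point does not control nearby solutions there. The following result locates these layers.

\begin{proposition}\label{prop:structure}
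Let $u=u_\theta$. Suppose that $\bar u_\theta$ is continuous at $x$ and that the vertical line through $x$ contains no interaction point. Let $P=(t,x)$ with $t>0$, and let $\eps>0$. There is a rectangle $B$ centered at $P$ such that the following holds for all $\theta'$ close to $\theta$.
\begin{enumerate}
\item[(a)] If $P$ is not a shock point, then $u(t)$ is continuous at $x$. On each horizontal section of $B$, $u_{\theta'}$ has variation at most $\eps$ and stays within $\eps$ of $u(P)$.
\item[(b)] If $P$ is a shock point, each value of $u_{\theta'}$ in $B$ is within $\eps$ of $u(t,x-)$ or of $u(t,x+)$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to take $u_k=u_{\theta_k}$ with $\theta_k\to\theta$, and to find $B$ along a subsequence. We may assume that the potentials $\cQ_k$ converge pointwise to a nonincreasing function $\cQ_\infty$, and that $|\mu^k_\star(\tau)|$ converges weakly for each rational $\tau$. Set $I_\rho=(x-\rho,x+\rho)$ and
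\[
m(\tau)=\lim_{\rho\to0}\limsup_k|\mu^k_\star(\tau)|(I_\rho),\qquad\bar m=\sup_\tau m(\tau)\le C\delta .
\]

\emph{Step 1.} We claim that for $t\geq0$ and $\eta\in(0,1)$, there is a neighborhood of $(t,x)$ in whose horizontal sections the waves of $u_k$, for large $k$, have total strength at most $C(\bar m+\eta)$. When $(t,x)$ is a shock point, one shock is left out of this count.

For $t=0$ this follows from Assumption \ref{ass:data} and (F1). Let $t>0$ and $P=(t,x)$. Choose a rational $t_0<t$ with $\cQ_\infty(t_0)-\cQ_\infty(t-)<\eta^3$. Let $\rho$ be small, and let $\tau$ range over $[t-\frac\rho{2\Lambda},t-\frac\rho{4\Lambda}]$. By \eqref{eq:decay} and \eqref{eq:contact}, for large $k$:
\begin{itemize}
\item the positive waves of the families $i\ne\star$ in $I_{2\rho}$ have strength at most $C\eta^3$;
\item the contact waves have strength at most $\bar m+C\eta^3$ in $I_{2\rho}$, and at most $C\eta^3$ in any fixed subinterval at positive distance from $x$.
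\end{itemize}

Let $\varphi\geq0$ be a smooth cutoff on whose support $(\partial_t+s\partial_x)^2U^P=0$. Test \eqref{eq:moment} for $u_k$ against $\rho^{-1}\varphi((\cdot-P)/\rho)$, supported in the region above. The left side tends to $0$ as $k\to\infty$ and then $\rho\to0$. The contact term vanishes if $s=0$, and is $O(\eta^3)$ if the support avoids the vertical line. In either case, the scalar product with $-\sum_{i\ne\star}\lv_i(0)$ gives
\begin{equation}\label{eq:variance}
\sum_{i\ne\star}\int_I(s-\tilde\lambda_i)^2\,d|\mu_i^k(\tau)|\le C\eta^3
\end{equation}
on average over $\tau$. Here $\varphi$ is taken in product form, and $I$ is an interval on which its rescaled spatial factor equals $1$.

If $P$ is not a shock point, we take $s=0$ and $I=I_\rho$. The speeds of the families $i\neq\star$ are bounded away from $0$. So there is a time $\tau_k$ at which their waves in $I_\rho$ have strength at most $C\eta^3$.

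If $P$ is a shock point, the jump of $\partial_xU^P$ is away from the vertical line during our time window. We split $I_\rho$ into two intervals $I',I''$ at a point between the two. On the interval $I''$ containing $x$ we use $s=0$ as before. On $I'$ we use the speed $s$ of the jump. We obtain a time $\tau_k$ at which \eqref{eq:variance} holds on both. In $I'$, the waves with $|\tilde\lambda_i-s|>\eta$ have strength at most $C\eta$. For small $\eta$ the others belong to a single family $j$. Suppose they occupy two points $y<y'$. The speed of a shock of strength $\sigma$ is at distance at least $|\sigma|/3$ from the characteristic speeds on its two sides, so
\[
2\eta\geq\tilde\lambda_j(y)-\tilde\lambda_j(y')\geq\tfrac13(\mu_j^k)^-([y,y'])-C\eta .
\]
Hence these waves either form a single shock or have strength at most $C\eta$.

In both cases the triangle based on $\{\tau_k\}\times I_\rho$ contains a fixed neighborhood of $P$. The claim follows from (F1) and (F4).

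\emph{Step 2.} We show that $\bar m=0$. Fix $t$ and $\eta$. By compactness, the bound of Step 1 holds on $[0,t]\times I_{\rho'}$, with $\rho'=(\Lambda+1)\rho$, for small $\rho$ and large $k$. Let $N_k(\tau)$ be the strength in $I_{\rho'}$ of the waves of the families $i\ne\star$. In the potential, contact waves are not paired with each other, and a shock is not paired with itself. So the potential of $u_k(\tau)$, localized to $I_{\rho'}$, is at most $C(\bar m+\eta)N_k(\tau)$. By \eqref{eq:contact},
\[
|\mu_\star^k(\tau')|(I_\rho)\le|\mu_\star^k(\tau)|(I_\rho)+C(\bar m+\eta)N_k(\tau)\qquad(\tau\le\tau'\le\tau+\rho).
\]
Sum over the times $\tau_0,\tau_0+\rho,\dots$ and average over $\tau_0\in(0,\rho)$. This gives
\[
|\mu_\star^k(t)|(I_\rho)\le C\,\TV(\bar u_{\theta_k};I_{\rho'})+\frac{C(\bar m+\eta)}\rho\int_0^tN_k(\tau)\,d\tau .
\]
By \eqref{eq:moment} with $s=0$, the integral is at most $C|\partial_t^2U_k|((0,t)\times I_{\rho'})$. This is at most $C\delta\rho$, by Lemma \ref{lem:ft}(a) on vertical lines. Letting $k\to\infty$, $\rho\to0$ and $\eta\to0$, we find $m(t)\le C\delta\bar m$. Hence $\bar m=0$.

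Step 1 with $\bar m=0$ shows that, near $P$, $u_k$ has small variation and stays close to one state in case (a), and stays close to two states in case (b). These states are identified by the $L^1$ convergence of $u_k(t)$ to $u(t)$.
\end{proof}

\section{Path differentiability of the flow}\label{sec:flow}

In this section we fix a Lipschitz curve $r\mapsto\theta(r)$ and a time $T>0$.

\subsection{Good directions}

By Lemma \ref{lem:rigid}, the interaction points of $u_{\theta(r)}$ lie on countably many Lipschitz curves parametrized by $r$. By continuity in variation and separability of $\Theta$, all the functions $\bar u_\theta\circ\chi_\theta$ have their jumps in one countable set. So the jumps of $\bar u_{\theta(r)}$ lie on countably many curves $r\mapsto\chi_{\theta(r)}(y)$. We denote the abscissas of all these curves by $y_1(r),y_2(r),\dots$

The vertical lines $x=y_m(r)$ are called \emph{marked}. For almost every $r$, all the $y_m$ are differentiable, and $y_m(r)=y_{m'}(r)$ implies $\dot y_m(r)=\dot y_{m'}(r)$. Each marked line then has a well defined \emph{velocity}. Proposition \ref{prop:structure} applies on all unmarked lines. A point with $t>0$ is \emph{regular} if it lies on an unmarked line and is not a shock point.

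An $i$-characteristic with $i\ne\star$ crosses each marked line at most once, so it is at a regular point for almost every time. The same is true of an unmarked vertical line, whose shock points are jumps of the BV function $f(u(\cdot,x))$.

\begin{definition}[Corners and good directions]
A Lipschitz map $G$ into $\RR^n$ has a \emph{corner} at $X$ along $b$ if, for some $i$,
\[
\limsup_{h\downarrow0}\ \lv_i(0)\cdot\frac{G(X+hb)-G(X)}h<\liminf_{h\uparrow0}\ \lv_i(0)\cdot\frac{G(X+hb)-G(X)}h .
\]
Given $r$, a direction $a$ is \emph{good} at $P$ if $U$ has no corner at $(P,\theta(r))$ along $(a,\dot\theta(r))$ and if, when $P$ lies on a marked line, $a_1$ is the velocity of that line.
\end{definition}

\begin{lemma}\label{lem:generic}
For almost every $r$, the following holds in $\{t>0\}$.
\begin{enumerate}
\item[(a)] Every shock point and every point of a marked line has a good direction.
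\item[(b)] There is a set $\cT\subset(0,\infty)$ of full measure, containing $T$, such that every point with $t\in\cT$ has a horizontal good direction.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G(t,x,r)=U(t,x,\theta(r))$. Since $U$ is Lipschitz, corners are unchanged when a differentiable curve is replaced by its tangent. Part (a) follows from Lemma \ref{lem:corner}(c) applied to $G$, and from Lemma \ref{lem:corner}(b) applied to each map $(t,r)\mapsto G(t,y_m(r),r)$.

For (b), fix $t$. By Lemma \ref{lem:corner}(b) applied to $G(t,\cdot,\cdot)$, for almost every $r$ there is no $x$ at which $G$ has corners along all directions $(0,\xi,1)$. For almost every $r$, all the maps $r\mapsto G(t,y_m(r),r)$ are differentiable. These two properties give a horizontal good direction at every point of the line. The pairs $(t,r)$ for which one of them fails form a Lebesgue measurable set. Indeed, for the first property this is the projection of a Borel set, by Lemma \ref{lem:corner}(a). We conclude by Fubini's theorem.
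\end{proof}

\subsection{Limits of difference quotients}

We now fix $r$ as in Lemma \ref{lem:generic}, and write $\theta=\theta(r)$, $e=\dot\theta(r)$, $u=u_\theta$. Set
\[
Z^a(P',\theta',h)=\frac{U(P'+ha,\theta'+he)-U(P',\theta')}h .
\]
Let $D(P,a)$ be the set of cluster values of $Z^a$ as $(P',\theta',h)\to(P,\theta,0)$. At $t=0$ we only use horizontal directions. The set $D(P,a)$ is nonempty and compact, and $D(\cdot,a)$ is bounded and has a closed graph. The substitution $(P',\theta',h)\mapsto(P'+ha,\theta'+he,-h)$ preserves $Z^a$. Hence every cluster value is attained with $h>0$ and also with $h<0$.

\begin{lemma}\label{lem:D}
\begin{enumerate}
\item[(a)] At a regular point $P$, $Z^a-Z^0\to g_a(u(P))$. In particular $D(P,a)=D(P,0)+g_a(u(P))$.
\item[(b)] At a shock point of speed $s$ on an unmarked line, $\diam D(P,a)$ is unchanged when a multiple of $(1,s)$ is added to $a$.
\item[(c)] For every $x$ there is $\xi$ such that $D((0,x),(0,\xi))$ is a singleton. If $\bar u_\theta$ is continuous at $x$, every $\xi$ has this property. Otherwise the velocity of the marked line through $x$ has it.
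\end{enumerate}
\end{lemma}
\begin{proof}
The difference $Z^{a+b}-Z^a$ is a difference quotient of $U(\cdot,\theta'+he)$ in the direction $b$. By Proposition \ref{prop:structure}, $g_b(u_{\theta'+he})$ is uniformly close to a constant near $P$. This holds for every $b$ in case (a). In case (b) it holds for $b$ parallel to $(1,s)$, by the Rankine--Hugoniot relation.

For (c), write $x=\chi_\theta(y)$ and take $\xi=\partial_\theta\chi_\theta(y)\,e$. By Assumption \ref{ass:data}, $Z^{(0,\xi)}$ has a limit $c$ when $P'$ is restricted to $\{t=0\}$. Lemma \ref{lem:sup} on small triangles, with the constant $hc$, removes this restriction. If $\bar u_\theta$ is continuous at $x$, nearby solutions are nearly constant close to $(0,x)$, and the argument for (a) applies.
\end{proof}

We measure the failure of strict differentiability by
\[
\omega(P)=\inf_a\diam D(P,a),\qquad E=\sup\{\omega(P):\ t>0,\ P\text{ is not regular or }t\in\cT\}.
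\]
For a marked line through $x$ with velocity $\xi$, we also set
\[
E_x=\sup_{t>0}\ \inf_{a_0}\ \diam D\big((t,x),(a_0,\xi)\big).
\]
For an unmarked line we set $E_x=0$. These numbers are finite, as one sees by taking $a=0$ and $a_0=0$ respectively.

Lemma \ref{lem:generic} says nothing about regular points with $t\notin\cT$. The next lemma shows that a characteristic meets few of them at which $\omega$ is large.

\begin{lemma}\label{lem:countable}
On any characteristic $\Gamma$ of $u$, we have $\omega\le CE$ at all regular points but countably many.
\end{lemma}
\begin{proof}
Let $K=\max_j\sup|\lv_j|$. By Lemma \ref{lem:D}(a), it suffices to show for each $j$ that the set $S(P)=\lv_j(u(P))\cdot D(P,0)$ has diameter at most $3KE$, with countably many exceptions.

Let $P_0$ be regular, $\lv=\lv_j(u(P_0))$ and $\eps>0$. By Proposition \ref{prop:structure}(a) and Lemma \ref{lem:key} for localized solutions, there is a neighborhood $B$ of $P_0$ such that
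\begin{equation}\label{eq:local}
\sign(h)\ \lv\cdot\big(Z^0(R',\theta',h)-Z^0(R,\theta',h)\big)\le\eps
\end{equation}
whenever $(\theta',h)$ is close to $(\theta,0)$ and a $j$-characteristic of $u_{\theta'}$ runs in $B$ from $R$ to a later point $R'$.

Let $j=\star$. Choose a regular point $R\in B$ vertically below $P_0$, with time in $\cT$. Using \eqref{eq:local} with both signs of $h$, we get $\diam S(P_0)\le K\omega(R)+2\eps\le KE+2\eps$. So there is no exception in this case.

Let $j\ne\star$, and suppose that there are uncountably many exceptions. Then there are $\alpha,\beta$ with $\beta-\alpha>3KE$ such that $\min S<\alpha$ and $\max S>\beta$ at uncountably many regular interior points of $\Gamma$. Among them we choose $P_0$ and a sequence $P_m\to P_0$ with strictly decreasing times. Take $\eps$ with $\beta-\alpha>3KE+6\eps$, and $\lv$, $B$ as above. We may assume that all $P_m$ are as close to $P_0$ as needed.

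For $m\geq0$, realize the maximum of $\lv\cdot D(P_m,0)$ by a sequence with $h>0$, and the minimum by a sequence with $h<0$. By Remark \ref{rem:compact}, the corresponding backward $j$-characteristics have limits $\gamma_m^+$ and $\gamma_m^-$, which are characteristics of $u$ ending at $P_m$. Choose $t_*\in\cT$ slightly below the time of $P_0$, such that all the points $R_m^\pm=(t_*,\gamma_m^\pm(t_*))$ are regular and all these curves stay in $B$ after $t_*$. By \eqref{eq:local},
\begin{equation}\label{eq:highlow}
\max\lv\cdot D(R_m^+,0)\geq\beta-2\eps,\qquad\min\lv\cdot D(R_m^-,0)\le\alpha+2\eps .
\end{equation}

We observe that no regular point $R'$ with time in $\cT$ can be reached by $j$-characteristics of $u$ in $B$ from both some $R_m^+$ and some $R^-_{m'}$. Indeed, at these three points $\lv\cdot D(\cdot,0)$ has diameter at most $KE$. Apply \eqref{eq:local} with $\theta'=\theta$, taking $h<0$ on the first characteristic and $h>0$ on the second. With \eqref{eq:highlow}, this would give $\beta-\alpha\le3KE+6\eps$.

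If $\Gamma$ belongs to the family $j$, we contradict this observation by continuing $\gamma_0^+$ and $\gamma_0^-$ along $\Gamma$.

Otherwise $\Gamma$ is transversal to the family $j$. For $m\neq m'$, the curves $\gamma_m^+$ and $\gamma_{m'}^-$ do not meet at any time $t\geq t_*$, since we could continue both along the one which ends later. They are therefore ordered as their endpoints on $\Gamma$. Hence $R_1^+,R_2^-,R_3^+,\dots$ is a strictly monotone sequence on the line $t=t_*$. It converges from one side to a point $R_\infty$, so $u$ has a limit along it. Lemma \ref{lem:D}(a), the closed graph of $D(\cdot,a)$ and \eqref{eq:highlow} give $K\diam D(R_\infty,a)\geq\beta-\alpha-4\eps$ for every $a$. This contradicts $\omega(R_\infty)\le E$.
\end{proof}

\subsection{Comparison along characteristics and main result}

\begin{lemma}\label{lem:compare}
Let $P=(t,x)$ with $t>0$, and $a\in\RR^2$. If $P$ lies on a marked line, suppose that $a_1$ is its velocity. Set $d=\diam D(P,a)$. For every $c\in D(P,a)$ and every $i$,
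\[
\limsup_{h\to0}\ \sign(h)\ \lv_i(0)\cdot\big(Z^a(P,\theta,h)-c\big)\le C\delta\,(d+E+E_x).
\]
\end{lemma}
\begin{proof}
Let $h_k\to0$ realize the upper limit. We assume $h_k>0$, the other case being symmetric. Write $c=\lim Z^a(\tilde P_k,\tilde\theta_k,\tilde h_k)$ with $\tilde h_k<0$. Let $\tilde\gamma_k$ be an $i$-characteristic of $u_{\tilde\theta_k}$ running from time $0$ to $\tilde P_k$. After extraction, $\tilde\gamma_k$ converges to an $i$-characteristic $\gamma$ of $u$. We will apply \eqref{eq:key} on $\gamma$ and on $\tilde\gamma_k$, piece by piece. Fix $\eps>0$.

\emph{Step 1: the pieces.} We attach to each point $R$ of $\gamma$ a direction $a_R$ and a vector $c_R\in D(R,a_R)$.
\begin{itemize}
\item At time $0$, $a_R$ is given by Lemma \ref{lem:D}(c). At $P$ we take $a_R=a$ and $c_R=c$.
\item At the interior exceptional points $R_1,R_2,\dots$ of Lemma \ref{lem:countable}, we take $a_R=(0,a_1)$.
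\item At all other points we require $\diam D(R,a_R)\le C(E+E_x)+\eps$.
\end{itemize}
If $i=\star$, we choose all the $a_R$ with space component $a_1$. This is possible by Lemma \ref{lem:D} and by the definition of $E_x$.

Each $R$ has a neighborhood in which $|Z^{a_R}-c_R|\le\diam D(R,a_R)+\eps$ for $(\theta',h)$ close to $(\theta,0)$. For $R=R_l$ we shrink it so that the covectors of Lemma \ref{lem:key}, for nearby solutions and their small translates, have variation at most $2^{-l}\eps$ there. This is possible because $R_l$ is regular.

These neighborhoods define time intervals covering $[0,t]$. We take those of interior points inside $(0,t)$. A minimal subcover is a chain of overlapping intervals, and gives a subdivision $0=t_0<\dots<t_M=t$. Each piece of $\gamma$ lies in the neighborhood of its own point, whose data we denote by $a^m,c^m$. The first piece belongs to the initial point and the last to $P$. The interior $t_m$ can be chosen in any prescribed set of full measure.

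On the $m$-th piece, set
\[
Y_m(\tau)=Z^{a^m}\big((\tau,\gamma(\tau)),\theta,h_k\big)-c^m,\qquad\tilde Y_m(\tau)=Z^{a^m}\big((\tau,\tilde\gamma_k(\tau)),\tilde\theta_k,\tilde h_k\big)-c^m .
\]
Let $p_m$ be the covector of Lemma \ref{lem:key} for $u$ and $u_{\theta+h_ke}(\cdot+h_ka^m)$ along $\gamma$. Let $\tilde p_m$ be its analogue along $\tilde\gamma_k$, whose last piece ends at $\tilde P_k$. Since $\tilde h_k<0<h_k$, \eqref{eq:key} gives
\begin{equation}\label{eq:piece}
\big[\,p_m\cdot Y_m-\tilde p_m\cdot\tilde Y_m\,\big]_{t_{m-1}}^{t_m}\le\sup|Y_m|\,\TV(p_m)+\sup|\tilde Y_m|\,\TV(\tilde p_m).
\end{equation}

\emph{Step 2: the right sides.} We claim that $\sum_m\TV(p_m)\le C\delta$ for large $k$. Let $A(\tau)$ be continuous, piecewise affine, and equal to $a^m$ on the pieces with $m$ odd. The curve $\tau\mapsto(\tau,\gamma(\tau))+h_kA(\tau)$ contains the translates of all these pieces. For large $k$ it is a graph over time, with speed at most $\Lambda$ and with variation of the speed at most $C\delta+o(1)$. Lemma \ref{lem:ft}(a) for $u_{\theta+h_ke}$ on this curve, together with Lemmas \ref{lem:ft}(a) and \ref{lem:key} for $u$ on $\gamma$, bounds the sum over odd $m$. The even pieces and the $\tilde p_m$ are treated in the same way.

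Hence the right sides of \eqref{eq:piece} add up to at most $C\delta(d+E+E_x)+K\eps$, with $K$ independent of $\eps$. The exceptional pieces are included in $K\eps$, since $Z^{(0,a_1)}$ is bounded.

\emph{Step 3: the left sides.} We choose the interior $t_m$ so that, at $t_m$ and as $k\to\infty$:
\begin{itemize}
\item the covectors $p_m,p_{m+1},\tilde p_m,\tilde p_{m+1}$ have a common limit;
\item the differences $Y_{m+1}-Y_m$ and $\tilde Y_{m+1}-\tilde Y_m$ have a common limit.
\end{itemize}
If $i\neq\star$, this holds whenever $(t_m,\gamma(t_m))$ is regular, by Proposition \ref{prop:structure}(a) and Lemma \ref{lem:D}(a).

If $i=\star$, the $a^m$ differ only in their time components. All the quantities above then involve only the fluxes of our four solutions, each on one vertical line. By Lemma \ref{lem:ft}(a), these four functions of time have uniformly bounded variation. They converge weakly to $F=f(u(\cdot,x))$, because their primitives converge. Extract a subsequence along which their variation measures converge weakly. If $t_m$ is not an atom of the limits, the four functions tend to $F(t_m)$ along all sequences of times tending to $t_m$. Both properties follow.

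With this choice the interior terms cancel, up to $o(1)$, when we sum \eqref{eq:piece}. At time $0$, both $Y_1$ and $\tilde Y_1$ tend to $0$. At the top, $\tilde Y_M\to0$, $Y_M=Z^a(P,\theta,h_k)-c$ has norm at most $d+o(1)$, and $|p_M-\lv_i(0)|\le C\delta$. The lemma follows as $k\to\infty$ and $\eps\to0$.
\end{proof}

\begin{proposition}\label{prop:strict}
For almost every $r$, the map $U$ is strictly differentiable at $(P,\theta(r))$ along $(a,\dot\theta(r))$, for every $P$ with $t>0$ and every direction $a$ which is good at $P$.
\end{proposition}
\begin{proof}
Let $a$ be good at $P=(t,x)$, and $d=\diam D(P,a)$. Choose $i$ and $c^\pm\in D(P,a)$ with $\lv_i(0)\cdot(c^+-c^-)\geq d/C$. Apply Lemma \ref{lem:compare} to $c^-$ for $h>0$ and to $c^+$ for $h<0$. Since there is no corner, we obtain $d\le C\delta(d+E+E_x)$. For small $\delta$ this gives
\[
d\le C\delta(E+E_x).
\]
Every point of a marked line has a good direction, so $E_x\le C\delta(E+E_x)$. As $E_x$ is finite, $E_x\le C\delta E$. Hence $d\le C\delta E$ for every good direction at every point. By Lemma \ref{lem:generic}, each point in the definition of $E$ has a good direction. Thus $E\le C\delta E$, so that $E=0$ and $d=0$.
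\end{proof}

\begin{theorem}\label{th:flow}
Under Assumptions \ref{ass:f} and \ref{ass:data}, with $\delta$ small depending only on $f$, the map $U$ is path differentiable on $(0,\infty)\times\RR\times\Theta$.
\end{theorem}
\begin{proof}
Let $r\mapsto(P(r),\theta(r))$ be Lipschitz. For almost every $r$, this curve and its composition with $U$ are differentiable, so there is no corner along $(\dot P,\dot\theta)$. Almost everywhere on the set where the abscissa of $P$ equals $y_m$, the two have the same derivative. Hence $\dot P(r)$ is good at $P(r)$ for almost every $r$, and Proposition \ref{prop:strict} applies.
\end{proof}

\section{Consequences: minimization of integral costs}\label{sec:cost}

\subsection{Differentiation of terminal and integral costs}
For a function $\psi(t,x,v)$ and a solution $u$, we write
\[
\overline{\nabla\psi}(t,x)=\int_0^1\nabla_v\psi\big(t,x,\sigma u(t,x+)+(1-\sigma)u(t,x-)\big)\,d\sigma .
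\]

\begin{theorem}\label{th:cost}
The cost $L$ in \eqref{eq:cost} is path differentiable. More precisely, let $\theta(\cdot)$ be absolutely continuous. For almost every $r$, the following holds with $\theta=\theta(r)$, $e=\dot\theta(r)$ and $u=u_\theta$.
\begin{enumerate}
\item[(a)] For $t=T$ and for almost every $t$, the quotient $(u_{\theta'+he}(t)-u_{\theta'}(t))/h$ converges weakly$^*$ to a finite measure $z(t)$ as $(\theta',h)\to(\theta,0)$.
\item[(b)] For every $g\in\partial^cL(\theta)$,
\[
\frac d{dr}L(\theta(r))=\langle g,e\rangle=\int_0^T\!\!\int\overline{\nabla\ell}\cdot dz(t)\,dt+\int\overline{\nabla\ell_T}\cdot dz(T).
\]
\item[(c)] The measure $z$ solves $\partial_tz+\partial_x(\overline{\nabla f}\,z)=0$ in $\{t>0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that the curve is Lipschitz. Fix $r$ as in Section \ref{sec:flow} and $t\in\cT$, which we omit from the notation. Take $(\theta_k,h_k)\to(\theta,0)$, and set $u_k=u_{\theta_k}$, $u_k'=u_{\theta_k+h_ke}$.

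By Lemma \ref{lem:generic}(b) and Proposition \ref{prop:strict}, for each $x$ there are $\xi$ and $c$ with $D((t,x),(0,\xi))=\{c\}$. All but countably many points of the line are regular. At those, Lemma \ref{lem:D}(a) shows that $Z^0$ has a limit $Z(x)$. The derivatives $\partial_xZ^0=(u_k'-u_k)/h_k$ are bounded in $L^1$ by (F1). So $Z$ is BV, and (a) holds with $z=\partial_xZ$.

Let $\psi(x,v)$ be $C^2$ and vanish for large $|x|$. We claim that
\begin{equation}\label{eq:psi}
\frac1{h_k}\int\big(\psi(x,u_k')-\psi(x,u_k)\big)\,dx\longrightarrow\int\overline{\nabla\psi}\cdot dz .
\end{equation}
Fix $\eps>0$. By compactness, we can cover the support with finitely many adjacent intervals $I$ with regular endpoints, each having $\xi,c$ such that $Y_k=Z^{(0,\xi)}(\cdot,\theta_k,h_k)-c$ satisfies $|Y_k|\le\eps$ on $I$ for large $k$. At regular points, $Y_k$ tends to $Y=Z+\xi u-c$. Set $w_k(x)=u_k'(x+h_k\xi)$. A change of variable and the BV chain rule give
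\[
\frac1{h_k}\int_I\big(\psi(x,w_k)-\psi(x,u_k')\big)\,dx\to\xi\Big([\psi(x,u)]_{\partial I}-\int_I\partial_x\psi(x,u)\,dx\Big)=\xi\int_I\overline{\nabla\psi}\cdot du .
\]
Next, let $b_k=\int_0^1\nabla_v\psi(x,\sigma w_k+(1-\sigma)u_k)\,d\sigma$. Integration by parts gives
\begin{align*}
\frac1{h_k}\int_I\big(\psi(x,w_k)-\psi(x,u_k)\big)\,dx=\int_Ib_k\cdot dY_k&=[b_k\cdot Y_k]_{\partial I}+O\big(\eps\,\TV(b_k;I)\big),\\
\int_I\overline{\nabla\psi}\cdot(dz+\xi\,du)=\int_I\overline{\nabla\psi}\cdot dY&=[\overline{\nabla\psi}\cdot Y]_{\partial I}+O\big(\eps(|I|+\TV(u;I))\big).
\end{align*}
The first boundary term converges to the second. The shifted intervals $I+h_k\xi$ overlap at most twice for large $k$, so $\sum_I\TV(b_k;I)$ is bounded independently of $\eps$. Subtracting, summing over $I$ and letting $\eps\to0$, we obtain \eqref{eq:psi}.

By \eqref{eq:psi} and dominated convergence in $t$, $L$ is strictly differentiable at $\theta$ along $e$, with the derivative stated in (b). This proves (b) and path differentiability. The exceptional set of $r$ does not depend on the integrand. We may therefore take $\psi=\partial_t\varphi\cdot v+\partial_x\varphi\cdot f(v)$ for any test function $\varphi$. Its integral over $(t,x)$ vanishes on every solution, which gives (c).
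\end{proof}

\begin{remark}[The Euler equations]\label{rem:euler}
In the mass coordinate, the Euler equations of a polytropic gas satisfy Assumption \ref{ass:f} near any constant state with positive density and temperature. Once this state is added back, the components of $U$ are the position of the particle, the cumulated momentum and the cumulated energy. Exchanging position and mass gives the primitive of the corresponding entropy solution in Eulerian coordinates \cite{Wag}. The two primitives thus have the same graph, which is Lipschitz over both sets of variables. Strict differentiability along a direction means that this graph is locally invariant, to first order, under a translation. This property, horizontal directions, and Assumption \ref{ass:data} (for unit reference density) are preserved by the exchange. Theorems \ref{th:flow} and \ref{th:cost} therefore hold in Eulerian coordinates as well, the latter with the same proof.
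\end{remark}

\subsection{Small step method for optimization}
Given step sizes $\alpha_k>0$, consider the recursion
\begin{equation}\label{eq:algo}
\theta_{k+1}\in\theta_k-\alpha_k\,\partial^cL(\theta_k).
\end{equation}
Following \cite{BPR}, a point is an \emph{essential accumulation point} if, for each of its neighborhoods $B$,
\[
\limsup_{N\to\infty}\ \Big(\sum_{k\le N,\ \theta_k\in B}\alpha_k\Big)\Big/\Big(\sum_{k\le N}\alpha_k\Big)>0 .
\]

\begin{corollary}\label{cor:step}
Every absolutely continuous solution of $\dot\theta\in-\partial^cL(\theta)$ satisfies $\frac d{dr}L(\theta)=-|\dot\theta|^2$ almost everywhere. If $\alpha_k\to0$, $\sum\alpha_k=\infty$ and the sequence \eqref{eq:algo} stays in a compact subset of $\Theta$, then it has essential accumulation points, and each of them satisfies $0\in\partial^cL(\theta)$.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{th:cost}(b) with $g=-\dot\theta$. The second is proved in \cite{BPR} for bounded subgradient sequences of any locally Lipschitz path differentiable function on $\RR^q$. We apply it to the product of $L$ and a smooth cutoff equal to $1$ near the compact set.
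\end{proof}

\section{Conclusion}\label{sec:concl}
Path differentiability of the flow survives the formation and interaction of shocks and contact discontinuities. This answers the question of \cite{MP} for the systems of Assumption \ref{ass:f}, and justifies subgradient methods for their integral costs without any knowledge of the wave pattern.

Our argument is restricted to one space dimension and to small total variation. It does not cover general linearly degenerate families, nor families in which genuine nonlinearity fails along a hypersurface. We also do not know whether the critical values of $L$ form a null set, which would give convergence of the values $L(\theta_k)$.

\appendix
\section{Technical results}\label{sec:app}

We recall the front tracking algorithm of \cite[Chapter 7]{Bre}. An $\eps$-approximate solution $u_\eps$ is piecewise constant, with finitely many fronts which meet two at a time. A front $\alpha$ has a position $x_\alpha$, a strength $\sigma_\alpha$ and a nominal speed $s_\alpha$, with $|\dot x_\alpha-s_\alpha|\le\eps$. For shocks and contacts, $s_\alpha$ is the Rankine--Hugoniot speed. For rarefactions, which have strength at most $\eps$, it is the characteristic speed of the right state. Non-physical fronts have speed $\Lambda+1$ and total strength at most $\eps$. We count them as family $n+1$.

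When fronts of strengths $\sigma,\sigma'$ meet, the signed strength of each family is conserved up to $C|\sigma\sigma'|$. Each incoming family leaves as at most one front. The nominal speed is a Lipschitz function of the left state and the strength. So the outgoing front of the family of $\sigma$ has a nominal speed within $C|\sigma'|$ of that of $\sigma$. Finally, the sum of $|\sigma\sigma'|$ over a time interval is at most $C$ times the decrease of the interaction potential.

In particular, in the situation of (F4) the initial potential is $O(\eta)$, so the fronts other than the distinguished shock keep a total strength $O(\eta)$. Likewise, contact fronts are stationary up to $\eps$, which gives \eqref{eq:contact} for approximate solutions, with a slightly larger interval on the right side. One passes to the limit as in the proof of \eqref{eq:decay}: the approximations are started at $t_0$ with converging wave measures and potential, and $\mu_i^\pm(I)+C\cQ$ is lower semicontinuous \cite[Chapter 10]{Bre}.

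\begin{proof}[Proof of Lemma \ref{lem:ft}]
(a) By lower semicontinuity of the variation, we may assume that $\gamma$ is polygonal. Let $X_\eps(y)$ be the total strength of the fronts crossing $\gamma+y$, counted with multiplicity. Then $\int X_\eps(y)\,dy$ is bounded independently of $\eps$. Along a subsequence and for almost every $y$, we therefore have $\eps X_\eps(y)\to0$, and the trace of $u_\eps$ on $\gamma+y$ converges in $L^1$ to that of $u$. We may also assume that $\gamma+y$ meets fronts transversally, away from its vertices and from interactions. It suffices to prove the bound for such $y$ and let $y\to0$. We rename this curve $\gamma$ and set
\[
\Psi(t)=\sum_\alpha|\sigma_\alpha|\,\big((s_\alpha-\dot\gamma)\,\sign(\gamma-x_\alpha)\big)^+,\qquad0\le\Psi\le CV .
\]
At an interaction, $\Psi$ increases by at most $C|\sigma\sigma'|$, by the estimates on strengths and speeds recalled above. At a vertex of $\gamma$, both $\Psi$ and $\dot\gamma(u_\eps-v_0)-f(u_\eps)$ jump by at most $CV$ times the jump of $\dot\gamma$. When a front crosses $\gamma$, $\Psi$ decreases by at least $|\sigma_\alpha|(|s_\alpha-\dot\gamma|-2\eps)$. Hence
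\[
\sum_{\text{crossings}}|\sigma_\alpha||s_\alpha-\dot\gamma|\le CV\big(1+\TV(\dot\gamma)\big)+2\eps X_\eps .
\]
At a crossing, $\dot\gamma(u_\eps-v_0)-f(u_\eps)$ jumps by at most $C|\sigma_\alpha|(|s_\alpha-\dot\gamma|+\eps)$. For physical fronts this follows from the approximate Rankine--Hugoniot relation, and for non-physical ones from $|s_\alpha-\dot\gamma|\geq1$. We conclude by letting $\eps\to0$ and using \eqref{eq:trace}. For a line of slope other than $\Lambda+1$, the same proof applies with constants depending on the slope.

(b) Let $i\ne\star$. We build a polygon $\gamma_\eps$ backward in time from the given point. At each point reached, consider the fronts arriving there from earlier times. Let $w$ be the state to the right of those of families $>i$ and to the left of the others. We leave backward with speed $\lambda_i(w)$, or with the speed of the leftmost arriving $i$-front if that is larger. We continue until a new front or an interaction is met. The left trace on this segment is $w$. The speed is within $C\eps$ of $\lambda_i(w)$, by the Lax condition and the smallness of rarefactions.

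Forward in time, fronts of families $>i$ only cross $\gamma_\eps$ from the left, and the others only from the right. So the construction reaches $t_0$ in finitely many steps. Let $\Psi$ now be the total strength of the fronts of families $>i$ strictly to the left of $\gamma_\eps$, and of families $\le i$ on it or to its right. An interaction off the curve increases $\Psi$ by at most $C|\sigma\sigma'|$.

At an event on the curve, all incoming fronts are counted in $\Psi$. The only outgoing ones which are counted are $i$-fronts not on the left. The jump of the left trace $v_\eps$ is bounded by $C$ times the strength of the incoming fronts of families $>i$ and of the outgoing fronts on the left. By the interaction estimate, this strength is at most the decrease of $\Psi$ plus $C|\sigma\sigma'|$, the last term being absent at a simple crossing. Thus $\TV(v_\eps)\le CV$.

At each time the Rankine--Hugoniot errors add up to $O(\eps)$. So the primitive of $u_\eps$ has derivative $\lambda_i(v_\eps)v_\eps-f(v_\eps)+O(\eps)$ along $\gamma_\eps$. Helly's theorem gives a limit which satisfies \eqref{eq:char}.
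\end{proof}

\begin{lemma}[Corners of Lipschitz maps]\label{lem:corner}
Let $G:\RR^d\times\RR\to\RR^n$ be Lipschitz, with last variable $r$. Let $K$ be the set of points at which $G$ has a corner along every direction $(a,1)$.
\begin{enumerate}
\item[(a)] Let $\mathcal B$ be a compact set of nonzero vectors. The points with a corner along every $b\in\mathcal B$ form a countable union of closed sets, none of which contains two points differing by a nonzero multiple of an element of $\mathcal B$.
\item[(b)] If $d=1$, the projection of $K$ on the $r$ axis is null.
\item[(c)] If $d=2$, with variables $(t,x,r)$, the same holds for the subset of $K$ where the one-sided $x$-derivatives of $G$ exist and differ.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A corner at $X$ along $b$ amounts to an inequality
\[
\lv_i(0)\cdot\big(G(X+hb')-G(X)\big)\le\alpha h-\eta|h|\qquad(|h|\le\eta),
\]
valid for all $b'$ in a rational ball containing $b$, with $\alpha$ and $\eta>0$ rational. Finitely many such balls cover $\mathcal B$. The points which share the same finite list of data form a closed set. If $X$ and $X+hb$ both belong to it, with $b\in\mathcal B$ and $h\ne0$ small, adding their two inequalities gives $0\le-2\eta|h|$. It remains to cut these sets into closed pieces of small diameter.

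Next, the part of $K$ on a Lipschitz curve $X(\tau)$ has a null projection. Indeed, $X$ and $G\circ X$ are differentiable at almost every $\tau$, and then there is no corner along $\dot X(\tau)$. If $X(\tau)\in K$, this forces $\dot r(\tau)=0$. The Lipschitz function $r(\tau)$ maps both null sets and $\{\dot r=0\}$ to null sets. So it suffices to cover the sets in (b) and (c) by countably many Lipschitz curves.

(b) Apply (a) with $\mathcal B=\{(a,1):|a|\le1\}$. On each piece, $r$ is a Lipschitz function of the first variable.

(c) At the points considered, $G$ or $-G$ has a corner along all directions close to $(0,1,0)$. By (a), they are covered by countably many sets on which $|x-x'|\le M(|t-t'|+|r-r'|)$ for some $M$. Apply (a) again with $\mathcal B=\{(a,1):|a_0|+|a_1|\le M+1\}$. On the resulting pieces, $(M+1)|r-r'|\le|t-t'|+|x-x'|$. The two inequalities show that $r$ and $x$ are Lipschitz functions of $t$.
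\end{proof}

\begin{lemma}[Interaction points]\label{lem:rigid}
Let $\theta(\cdot)$ be Lipschitz. The pairs $(P,r)$ such that $P$ is an interaction point of $u_{\theta(r)}$ are covered by countably many Lipschitz graphs $P=P(r)$.
\end{lemma}
\begin{proof}
Write $U_r=U(\cdot,\theta(r))$. At an interaction point, $H=U_r^P$ satisfies
\[
\kappa:=\min_{|b|=1}\ \max_{|a|\le1}|H(a+b)-H(b)-H(a)|>0 .
\]
Otherwise, homogeneity would give $H(a+\tau b)=H(a)+\tau H(b)$ for some $b$ and all $\tau\geq|a|$. Adding a large multiple of $b$ would extend this to all $\tau$.

We sort the pairs $(P,r)$ into countably many classes. Each class has rationals $\eta,\rho_0>0$ and a function $H_0$, from a countable dense set of continuous functions, such that:
\begin{itemize}
\item the class has diameter less than $\rho_0$, and $\kappa>7\eta$ on it;
\item $(U_r(P+\rho a)-U_r(P))/\rho$ is within $\eta$ of $H_0(a)$ for all $|a|\le2$ and $\rho\le\rho_0$.
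\end{itemize}
Let $(P,r)$ and $(P',r')$ be in the same class, with $P'=P+\rho b$, $|b|=1$ and $\rho>0$. For $|a|\le1$, the quotient $(U_r(P'+\rho a)-U_r(P'))/\rho$ is within $4\eta$ of $H(a+b)-H(b)$. The same quotient for $U_{r'}$ is within $2\eta$ of $H(a)$. Since $|U_r-U_{r'}|\le K|r-r'|$ for some $K$, we get $7\eta\le6\eta+2K|r-r'|/\rho$. Thus $|P-P'|\le2K|r-r'|/\eta$, and each class extends to a Lipschitz graph.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bia} S. Bianchini. On the shift differentiability of the flow generated by a hyperbolic system of conservation laws. \emph{Discrete Contin. Dyn. Syst.} 6, 2000.
\bibitem{BC} S. Bianchini, L. Caravenna. SBV regularity for genuinely nonlinear, strictly hyperbolic systems of conservation laws in one space dimension. \emph{Comm. Math. Phys.} 313, 2012.
\bibitem{BP} J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188, 2021.
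\bibitem{BPR} J. Bolte, E. Pauwels, R. R\'\i os-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. \emph{J. Eur. Math. Soc.} 26, 2024.
\bibitem{BM} J. Borwein, W. Moors. A chain rule for essentially smooth Lipschitz functions. \emph{SIAM J. Optim.} 8, 1998.
\bibitem{BMW} J. Borwein, W. Moors, X. Wang. Generalized subdifferentials: a Baire categorical approach. \emph{Trans. Amer. Math. Soc.} 353, 2001.
\bibitem{BJ} F. Bouchut, F. James. Differentiability with respect to initial data for a scalar conservation law. In \emph{Hyperbolic Problems: Theory, Numerics, Applications}, Birkh\"auser, 1999.
\bibitem{BU} J. Breitkopf, S. Ulbrich. A sensitivity calculus for optimal control of the generalized Riemann problem for hyperbolic systems of conservation laws. arXiv:2509.22076.
\bibitem{Bre} A. Bressan. \emph{Hyperbolic Systems of Conservation Laws: The One-Dimensional Cauchy Problem}. Oxford University Press, 2000.
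\bibitem{BG} A. Bressan, G. Guerra. Shift-differentiability of the flow generated by a conservation law. \emph{Discrete Contin. Dyn. Syst.} 3, 1997.
\bibitem{BL} A. Bressan, P. G. LeFloch. Structural stability and regularity of entropy solutions to hyperbolic systems of conservation laws. \emph{Indiana Univ. Math. J.} 48, 1999.
\bibitem{BMa} A. Bressan, A. Marson. A variational calculus for discontinuous solutions of systems of conservation laws. \emph{Comm. Partial Differential Equations} 20, 1995.
\bibitem{BN} A. Bressan, K. T. Nguyen. Generic solutions to controlled balance laws. arXiv:2410.20032.
\bibitem{Daf} C. Dafermos. Generalized characteristics in hyperbolic systems of conservation laws. \emph{Arch. Ration. Mech. Anal.} 107, 1989.
\bibitem{Dan} J. Danskin. The theory of max-min, with applications. \emph{SIAM J. Appl. Math.} 14, 1966.
\bibitem{DiP} R. DiPerna. Singularities of solutions of nonlinear hyperbolic systems of conservation laws. \emph{Arch. Ration. Mech. Anal.} 60, 1975.
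\bibitem{DHKM} O. Dre{\ss}en, M. Herty, A. Kolb, S. M\"uller. Sensitivity calculus and its numerical implementation for multi-D hyperbolic balance laws. arXiv:2609.20770.
\bibitem{MP} S. Marx, E. Pauwels. Path differentiability of ODE flows. \emph{J. Differential Equations} 338, 2022.
\bibitem{Ulb} S. Ulbrich. A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms. \emph{SIAM J. Control Optim.} 41, 2002.
\bibitem{Val} M. Valadier. Entra\^\i nement unilat\'eral, lignes de descente, fonctions lipschitziennes non pathologiques. \emph{C. R. Acad. Sci. Paris} 308, 1989.
\bibitem{Wag} D. Wagner. Equivalence of the Euler and Lagrangian equations of gas dynamics for weak solutions. \emph{J. Differential Equations} 68, 1987.
\bibitem{Zaj} L. Zaj\'\i\v cek. On the points of multiplicity of monotone operators. \emph{Comment. Math. Univ. Carolin.} 19, 1978.
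\end{thebibliography}

\end{document}
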